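# Risk Given Complexity in High Dimension: Limit Laws for the Bayesian Scenario Approach

Claude

*Autonomous unpublished manuscript*

**Abstract—** The scenario approach judges the risk of a solution from its complexity. Garatti and Campi showed that the natural Beta formula for the risk given the complexity is false, and used a prior to bound the true conditional distribution. We study that distribution itself, when the complexity is large but stays below a fixed fraction of the sample size.

For non-degenerate programs with arbitrary uncertainty, we prove three results. If the complexity is concentrated, the Beta formula is asymptotically exact without conditioning. If the complexity has a definite order of magnitude, the formula is asymptotically exact with conditioning if and only if the law of the complexity is insensitive to small changes of the sample size. If the complexity obeys a local central limit theorem at nearby sample sizes, the conditional law is Gaussian and never wider than the Beta law.

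We then solve exactly the minimum-norm program in an arbitrary closed convex cone, with Gaussian scenarios and a Gaussian prior on their mean. In the proportional regime, under a feasibility condition, its conditional law at typical complexities is shifted and strictly narrower than the Beta law. A smooth prior on the signal strength restores the Beta law in total variation.

## I. INTRODUCTION AND PROBLEM POSITION

A scenario program replaces an uncertain convex constraint $x\in\mathcal X_\delta$ by $N$ observations of it:

$$\min_{x\in\mathcal X} f(x)\quad\text{subject to: } x\in\bigcap_{i=1,\dots,N}\mathcal X_{\delta_i}. \tag{1}$$

The cost $f$ and the domain $\mathcal X\subseteq\mathbb R^d$ are convex, and $x_N^*$ denotes the solution. We use the Bayesian setup of Garatti and Campi [1]. A parameter $\vartheta$ is drawn from a prior and, given $\vartheta$, the $\delta_i$ are independent with law $\mathbb P_\vartheta$. The joint probability is $\mathrm P$. A point-mass prior gives the usual, non-Bayesian, setting. Measurability is assumed throughout.

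*Definition 1 (risk and complexity):* The *risk* is $V_N=\mathbb P_\vartheta\{\delta: x_N^*\notin\mathcal X_\delta\}$. A *support set* is a sub-sample that yields the same solution as the whole sample. The *complexity* $s_N$ is the size of the smallest support set. ★

The user sees $s_N$ and would like to know

$$F_V(\epsilon|k)=\mathrm P\{V_N\le\epsilon\mid s_N=k\}.$$

Let $B_{N,k}$ be the distribution function of $\mathrm{Beta}(k,N-k+1)$. The classical bound is $\mathrm P\{V_N\le\epsilon\}\ge B_{N,d}(\epsilon)$ [2]. In high dimension $s_N$ is often much smaller than $d$, which suggests the formula

$$F_V(\epsilon|k)\approx B_{N,k}(\epsilon). \tag{2}$$

An example in [1] shows that (2) can fail completely. That paper and its sequel [3] therefore bound $F_V$ by means of a prior on the law of $s_N$. An experiment in [1] suggests that the choice of prior matters little. These bounds leave three questions open: what $F_V$ actually is, whether (2) fails only in contrived examples, and when it is true.

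Without conditioning, the wait-and-judge theory [4], [5], [6] places $NV_N$ within order $\sqrt{s_N\log s_N}$ of $s_N$ at fixed confidence. Calafiore [7] recently found the exact worst-case upper bound. In [8] he expresses the conditional moments of $V_N$ through the probabilities $\mathrm P\{s_n=k\}$, $n\ge N$, and shows that (2) is exact when these do not depend on $n$. Related identities for convex hulls are in [9], and normal approximations for hull estimators under Poisson sampling are in [10]. We know of no earlier limit law for the risk given the complexity in high dimension.

The contributions are as follows.

- In Section II, we show that the standardized risk acts as a score for the sample size.
- In Section III, we derive distribution-free laws for non-degenerate programs. They are a central limit theorem, a necessary and sufficient condition for (2), and the Gaussian law that replaces (2) when the complexity is locally Gaussian.
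- In Section IV, we compute $F_V$ at every finite $N$ and $d$ for Gaussian minimum-norm programs in an arbitrary convex cone. For this class we prove the Gaussian law and a Bernstein–von Mises theorem. For the cone $\mathbb R^d$ we also show that complexities well below the typical value understate the risk.
- In Section V, we evaluate the limit formulas in one instance.

## II. THE RISK AND THE SAMPLE SIZE

The following assumption is in force in Sections II and III.

*Assumption 1 (existence and non-degeneracy):* Program (1) has a solution for every finite list of scenarios, including the empty one, and ties are broken by a fixed order. For every $\vartheta$ and every sample size, there is almost surely only one inclusion-minimal support set. ★

The first $k$ of $n$ scenarios then form the minimal support set when all of them are needed in their own program and its solution satisfies the other $n-k$. This gives the formula of [4],

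$$\mathrm P\{s_n=k,\ V_n\in\mathrm dv\}=\binom nk(1-v)^{n-k}Q_k(\mathrm dv), \tag{3}$$

where $Q_k$ does not depend on $n$. The formula is preserved by averaging over $\vartheta$.

All limits are for $N\to\infty$, and the whole problem, including $d$ and the prior, may change with $N$. We write $p_n(k)=\mathrm P\{s_n=k\}$ for the $N$-th problem solved with $n$ scenarios. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density.

For $0<k<N$, put $a_k=\sqrt{k(1-k/N)}$ and $\tau_k=Na_k/k$. Define

$$Z_N=\frac{NV_N-s_N}{a_{s_N}},\qquad W_N=\tau_{s_N}\log\frac{1-V_N}{1-s_N/N},$$

with both set to zero if $s_N\in\{0,N\}$. With $\tau=\tau_{s_N}\ge\sqrt{N-s_N}$, we have $Z_N=\tau(1-e^{W_N/\tau})$. Thus $Z_N+W_N\to0$ in probability whenever $N-s_N\to\infty$ and either variable is tight.

Call a sequence $k=k_N$ *regular* if $k\to\infty$ and $\limsup k/N<1$. Along a regular sequence the Beta law is asymptotically normal, with mean $k/N$ and standard deviation $a_k/N$. Hence

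$$\sup_\epsilon|F_V(\epsilon|k)-B_{N,k}(\epsilon)|\to0\iff W_N\Rightarrow\mathcal N(0,1)\text{ given }s_N=k. \tag{4}$$

The next lemma is an asymptotic form of the moment formula of [8]. We use it as one uses local asymptotic normality in Le Cam's third lemma [11].

*Lemma 1:* If $k$ is regular and the integers $M$ satisfy $M/\tau_k\to t\in\mathbb R$, then

$$\mathrm E\big[e^{(M/\tau_k)W_N};\,s_N=k\big]=\big(e^{t^2/2}+o(1)\big)\,p_{N+M}(k). \tag{5}$$

*Proof:* We have $\tau_k\to\infty$ and $M=o(N)$. By (3),

$$\mathrm E[(1-V_N)^M;\,s_N=k]=\binom Nk\binom{N+M}k^{-1}p_{N+M}(k).$$

Let $\ell(n)=-\log(1-k/n)$, which equals $\log[\binom nk/\binom{n-1}k]$. Its derivative is $-k/(n(n-k))=-(1+o(1))\tau_k^{-2}$, uniformly for $|n-N|\le|M|$. Summing, for either sign of $M$,

$$\log\frac{\binom{N+M}k}{\binom Nk}=M\ell(N)-\frac{t^2}2+o(1).$$

On $\{s_N=k\}$ we have $e^{(M/\tau_k)W_N}=(1-V_N)^Me^{M\ell(N)}$, and (5) follows. ∎

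Since (5) holds along every such sequence, it is uniform over sets of complexities on which $k/k_N\to1$ uniformly.

## III. DISTRIBUTION-FREE LIMIT LAWS

We begin with a result that needs only the law of the complexity at the actual sample size. This is the kind of prior knowledge used in [1].

*Theorem 1:* Suppose that $s_N/h\to1$ in probability for a regular sequence $h$. Then $Z_N\Rightarrow\mathcal N(0,1)$. Consequently $B_{N,s_N}(V_N)$ is asymptotically uniform on $[0,1]$.

*Proof:* Choose integers $h_-\le h_+$ with $h_\pm/h\to1$ and $\mathrm P\{h_-\le s_N\le h_+\}\to1$. Sum (5) over this range with $M=\lfloor t\tau_h\rfloor$. The sum of the $p_{N+M}(k)$ is at most one. Hence $W_N$ is tight, and by Fatou's lemma every subsequential limit $W$ satisfies $\mathrm Ee^{tW}\le e^{t^2/2}$ for all real $t$. In particular $\mathrm EW=0$.

We now use [7, Theorem 1]. For a scenario program with a fixed tie-break order, $L<N$ and $0<\epsilon_0\le\dots\le\epsilon_L<1$, it states that

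$$\mathrm P\{s_N\le L,\ V_N>\epsilon_{s_N}\}\le\Pr\{U_{(j+1)}>\epsilon_j\text{ for some }j\le L\},$$

where the $U_{(j)}$ are the order statistics of $N$ independent uniform variables. It holds for each $\vartheta$, hence under $\mathrm P$. Fix $z\in\mathbb R$, and take $L=h_+$ and $\epsilon_j=(\max\{j,h_-\}+za_h)/N$. The right-hand side becomes

$$\Pr\Big\{\max_{h_-\le j\le h_+}(NU_{(j+1)}-j)>za_h\Big\}.$$

Represent the order statistics as normalized partial sums of exponential variables. By Kolmogorov's inequality, the maximum differs from its first term by $O_P(\sqrt{h_+-h_-})=o_P(a_h)$. The first term divided by $a_h$ is asymptotically standard normal. Therefore $\Pr\{-W>z\}\le1-\Phi(z)$ for every $z$.

So $-W$ is stochastically dominated by a standard normal variable and has the same mean. The two laws must coincide. ∎

The theorem can be applied separately to each $\vartheta$, so $h$ may depend on $\vartheta$. By [5], its hypothesis holds whenever $V_N$ converges in probability to a constant in $(0,1)$. In all such problems, Beta intervals evaluated at the observed complexity have asymptotically exact coverage.

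Conditioning is more demanding. The next theorem says that (2) holds precisely when the complexity carries no information on small changes of the sample size.

*Theorem 2:* Let $h\to\infty$ and suppose that, for some $c\in(0,1)$,

$$\mathrm P\{ch\le s_N\le\min(h/c,(1-c)N)\}\to1.$$

Then the following are equivalent:

i. $\sup_\epsilon|F_V(\epsilon|s_N)-B_{N,s_N}(\epsilon)|\to0$ in probability;

ii. $\sum_k|p_{N+M}(k)-p_N(k)|\to0$ for every sequence of integers $M=O(N/\sqrt h)$.

*Proof:* On the stated range of complexities, $\tau_k$ is of exact order $N/\sqrt h$.

Assume ii, and put $M_t=\lfloor tN/\sqrt h\rfloor$. Then $p_{N+M_t}(s_N)/p_N(s_N)\to1$ in probability. A diagonal argument gives subsets $K_N$ of the range, with $\mathrm P\{s_N\in K_N\}\to1$, on which this convergence is uniform for each rational $t$.

Take any $k\in K_N$, and pass to a subsequence on which $N/(\sqrt h\,\tau_k)$ converges. By Lemma 1, the conditional laws of $W_N$ have bounded exponential moments of every order. Each limit has moment generating function $e^{t^2/2}$ on a dense set, so it is standard normal. Now (4) gives i.

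Conversely, assume i, and choose $K_N$ so that the convergence in i is uniform on it. Take $k\in K_N$ and a subsequence on which $M/\tau_k$ converges. By (4), Fatou's lemma and (5), $\liminf p_{N+M}(k)/p_N(k)\ge1$. Hence $\sum_k(p_N(k)-p_{N+M}(k))_+\to0$. Both laws have total mass one, so ii follows. ∎

When ii fails because the complexity undergoes a Gaussian shift, the conditional law can still be identified.

*Theorem 3:* Let $h$ be regular, $N_t=N+\lfloor t\tau_h\rfloor$, $\gamma\in\mathbb R$ and $\omega>0$.

(a) Suppose that $(s_{N_t}-h)/a_h\Rightarrow\mathcal N(\gamma t,\omega^2)$ for every real $t$. Then $\gamma^2\le\omega^2$, and $\big((s_N-h)/a_h,\,Z_N\big)$ converges to a centered Gaussian pair with variances $\omega^2$ and $1$ and covariance $-\gamma$.

(b) Suppose that $(k-h)/a_h\to y$ and that $a_hp_{N_t}(k)\to\phi_\omega(y-\gamma t)$ for every real $t$. Then $\gamma^2\le\omega^2$ and, given $s_N=k$,

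$$Z_N\Rightarrow\mathcal N\Big(-\frac{\gamma y}{\omega^2},\ 1-\frac{\gamma^2}{\omega^2}\Big). \tag{6}$$

*Proof:* (a) Put $S_N=(s_N-h)/a_h$. Multiply (5) by $e^{\mathrm i\lambda(k-h)/a_h}$ and sum over $|k-h|\le h^{3/4}$. The case $\lambda=0$, for all $t$, gives tightness of $W_N$ and uniform integrability of the exponentials. Every subsequential limit $(S,W)$ of $(S_N,W_N)$ therefore satisfies

$$\mathrm Ee^{\mathrm i\lambda S+tW}=\exp\big(t^2/2+\mathrm i\lambda\gamma t-\lambda^2\omega^2/2\big).$$

Both sides are entire in $t$. Thus $(S,W)$ is Gaussian with covariance $\gamma$, which also forces $\gamma^2\le\omega^2$.

(b) Divide (5) by $p_N(k)$. The conditional moment generating function of $W_N$ tends to

$$\exp\big(t\gamma y/\omega^2+t^2(1-\gamma^2/\omega^2)/2\big).$$

Its logarithm must be convex, so $\gamma^2\le\omega^2$, and (6) follows. ∎

Both parameters refer only to the complexity. The number $\gamma$ is its local growth exponent $\mathrm d\log h/\mathrm d\log N$, and $\omega^2$ is its limiting variance relative to that of a binomial count. By (6), the conditional center of $NV_N$ is

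$$k-\frac{\gamma}{\omega^2}(k-h).$$

When $\gamma>0$, a complexity below its typical value understates the risk. The remaining task is to prove such local limits for actual high-dimensional programs.

## IV. GAUSSIAN SCENARIOS IN A CONVEX CONE

Let $\mathcal C\subseteq\mathbb R^d$ be any closed convex cone and let $\sigma>0$. Consider

$$\min_{x\in\mathcal C}\|x\|^2\quad\text{subject to: }\langle\delta_i,x\rangle\ge1,\quad i=1,\dots,N, \tag{7}$$

with $\vartheta\sim\mathcal N(0,\sigma^2I)$ and $\mathbb P_\vartheta=\mathcal N(\vartheta,I)$. The cone can impose sign, monotonicity or semidefiniteness requirements. For $\mathcal C=\mathbb R^d$, (7) is the hard-margin support vector machine, without offset, for a Gaussian mixture. If (7) is infeasible we set $s_N=\infty$. Assumption 1 is not used in this section.

First-order limits for related programs are known, see [12], [13]. The face decomposition used below comes from the theory of Gaussian polytopes [14], [15]. Our aim is the joint law of risk and complexity.

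The cone enters through its *intrinsic volumes* $\nu_0,\dots,\nu_d$ [16]. For a polyhedral cone, $\nu_j$ is the sum, over the $j$-dimensional faces, of the solid angle of the face times that of its normal cone. The definition extends continuously to all closed convex cones, and $\sum_j\nu_j=1$.

Let $J$ have law $(\nu_j)$, so that $J=d$ when $\mathcal C=\mathbb R^d$. We need two published facts. First, $\operatorname{Var}J\le2\,\mathrm EJ$ [16]. Second, the standardized $J$ is asymptotically normal whenever $\mathrm EJ\to\infty$ and $\liminf\operatorname{Var}J/\mathrm EJ>0$ [17].

*Theorem 4:* For program (7) and $1\le k\le N$,

$$\mathrm P\{s_N=k,\ \Phi^{-1}(V_N)\in\mathrm du\}=L_k(u)H_k(u)\,\mathrm du, \tag{8}$$

where

$$L_k(u)=\binom Nk\Phi(u)^k(1-\Phi(u))^{N-k},$$

$$H_k(u)=2(1+k\sigma^2)\,\mathrm E\Big[\phi_\sigma\Big(\frac\Gamma Y-u-\sigma^2Y\Big);\,J\ge k\Big].$$

Given $J$, the variable $\Gamma$ has the Gamma law with shape $J-k+1$ and scale one. Independently, $Y$ is the sum of $k$ independent $\mathcal N(u,1)$ variables, each conditioned to be positive.

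*Proof: Step 1: the complexity counts the active constraints.* Suppose that (7) is feasible, and let $x_{-i}$ be the solution without constraint $i$. By conditional independence, $\langle\delta_i,x_{-i}\rangle\ne1$ almost surely.

If this value exceeds one, constraint $i$ is inactive. If it is below one, constraint $i$ is active and belongs to every support set. By convexity the active constraints form a support set, so they form the smallest one.

*Step 2: the case $\mathcal C=\mathbb R^j$.* Almost surely at most $j$ constraints are active and their normals are linearly independent. Let $k\le j$ and put

$$n=j-k,\qquad\bar\sigma^2=\sigma^2+1/k,\qquad c_n=\int_0^\infty r^ne^{-r^2/2}\,\mathrm dr.$$

Let $x$ be the minimum-norm solution of $\langle\delta_i,x\rangle=1$, $i\le k$. Up to a null event, the active set is $\{1,\dots,k\}$ exactly when the multipliers of $x$ are positive and $x$ satisfies the other constraints.

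Let $A$ have rows $\delta_1,\dots,\delta_k$, with average $\bar\delta$. Let $O$ be a $(k-1)\times k$ matrix with orthonormal rows orthogonal to $\mathbf 1$. Then $G=OA$ is standard Gaussian and independent of $(\vartheta,\bar\delta)$. The equations become $Gx=0$ and $\langle\bar\delta,x\rangle=1$.

Hence $x=\bar\delta_0/r^2$, where $\bar\delta_0$ is the projection of $\bar\delta$ on $\ker G$ and $r=\|\bar\delta_0\|$. The risk of $x$ is $\Phi(u)$, with $u=r-\langle\vartheta,\bar\delta_0\rangle/r$. Moreover $\bar\delta_0=A^Tw$, so the multipliers are a positive multiple of

$$w=\mathbf 1/k-O^T(GG^T)^{-1}G\bar\delta.$$

Given $G$, the pair $(r,u)$ depends on the components of $(\vartheta,\bar\delta)$ in $\ker G$, while $w$ depends on the orthogonal components. The conditional law of $(r,u)$ does not involve $G$. Thus $(r,u)$ and $w$ are independent.

We have $r\sim\bar\sigma\chi_{n+1}$. Given $r$, the variable $r-u$ is $\mathcal N\big(\sigma^2r/\bar\sigma^2,\ \sigma^2/(k\bar\sigma^2)\big)$. The density of $(r,u)$ is therefore

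$$\frac{\sqrt k}{\sqrt{2\pi}\,\sigma c_n}\Big(\frac r{\bar\sigma}\Big)^n\exp\Big(-\frac{(r-u)^2}{2\sigma^2}-\frac{ku^2}2\Big),\qquad r>0. \tag{9}$$

The vector $(GG^T)^{-1}G\bar\delta$ is spherically symmetric. Since $1/[(GG^T)^{-1}]_{11}\sim\chi^2_{n+2}$, its first coordinate is distributed as $\bar\sigma$ times a standard normal variable divided by an independent $\chi_{n+2}$. A spherical law is determined by one marginal, so

$$w\sim\big(1/k+(\xi_i-\bar\xi)/T\big)_{i\le k},$$

where the $\xi_i$ are independent standard normal variables and $T\sim\chi_{n+2}/\bar\sigma$ is independent of them. This also holds trivially for $k=1$.

For any real $u$, the probability that $w>0$ given $T=t$ equals the probability that $k$ independent $\mathcal N(u,1)$ variables are all positive, given that their sum is $t$. If $g_u$ is the density of $Y$, Bayes' rule gives

$$\mathrm P\{w>0\}=\int_0^\infty\frac{\bar\sigma(\bar\sigma t)^{n+1}e^{-\bar\sigma^2t^2/2}}{c_{n+1}}\;\Phi(u)^kg_u(t)\sqrt{2\pi k}\,e^{(t-ku)^2/(2k)}\,\mathrm dt. \tag{10}$$

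Multiply (9), (10) and $\binom Nk(1-\Phi(u))^{N-k}$, using the same $u$ in all three. The exponents add up to

$$-rt-\frac{(r-u-\sigma^2t)^2}{2\sigma^2},$$

and $c_nc_{n+1}=\sqrt{\pi/2}\;n!$ by the duplication formula. Integrating over $r$ gives $L_k(u)$ times

$$2(1+k\sigma^2)\int_0^\infty\!\!\int_0^\infty\frac{t(rt)^ne^{-rt}}{n!}\,\phi_\sigma(r-u-\sigma^2t)\,g_u(t)\,\mathrm dr\,\mathrm dt.$$

The fraction is the density of $\Gamma/t$ at $r$. This proves (8) with $J=j$.

*Step 3: polyhedral cones.* Fix a face $F$ with span $E$ of dimension $j$. Solve (7) with $E$ in place of $\mathcal C$. When this program is feasible, call its solution $x_E$ and its almost surely unique multipliers $\lambda_i$.

By the optimality conditions, $x_N^*$ lies in the relative interior of $F$ exactly when $x_E$ does and the projection of $\sum_i\lambda_i\delta_i$ on $E^\perp$ lies in the normal cone of $F$. In that case $x_N^*=x_E$.

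By rotation invariance in $E$, the direction of $x_E$ is uniform and independent of its complexity and risk. Given all components in $E$, the projection on $E^\perp$ is a centered isotropic Gaussian vector. The two conditions thus contribute the two solid angles as factors. Summing over the faces mixes the laws of Step 2 with weights $\nu_j$.

*Step 4: general cones.* Take increasing polyhedral cones whose union is dense in $\mathcal C$. A feasible point can be scaled to satisfy the scenario inequalities strictly, so feasibility in $\mathcal C$ is equivalent to eventual feasibility in the approximations. The optimal values converge, and by strong convexity so do the solutions.

The same holds for every $x_{-i}$. By Step 1, complexity and risk converge almost surely. The intrinsic volumes also converge, so (8) passes to the limit. ∎

Formula (8) is a binomial likelihood multiplied by an effective prior $H_k$. The behavior of the first factor is elementary.

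*Lemma 2:* Let $k/N\to\kappa\in(0,1)$ and $u_k=\Phi^{-1}(k/N)$, and write

$$u=u_k+\frac{za_k}{N\phi(u_k)}.$$

Then $a_kL_k(u)\to\phi(z)$ for each $z$, and $a_kL_k(u)\le Ce^{-z^2/C}$ for a constant $C$. The map $z\mapsto(N\Phi(u)-k)/a_k$ converges to the identity, together with its derivative, on bounded sets.

*Proof:* The function $-(\log\Phi)''$ is positive and continuous, and tends to one at $-\infty$. Hence $(\log L_k)''\le-N/C'$ on the whole line, for a constant $C'$. The maximum of $L_k$ is at $u_k$, where $(\log L_k)''=-N^2\phi(u_k)^2/a_k^2$. Stirling's formula and Taylor expansion give the claims. ∎

For the high-dimensional limit, let $\sigma^2=b/N$ with $b>0$. Define

$$m_1(u)=\phi(u)+u\Phi(u),\qquad m_2(u)=\Phi(u)+um_1(u),\qquad D(u)=m_2(u)+bm_1(u)^2.$$

Here $m_1$ and $m_2$ are the first two moments of the positive part of an $\mathcal N(u,1)$ variable. The function $D$ increases from $0$ to $\infty$, with $D'=2m_1(1+b\Phi)$.

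Given $\alpha>0$ and $\zeta\ge0$, let $u_*=D^{-1}(\alpha)$ and $v=\Phi(u_*)$. With all functions evaluated at $u_*$, put

$$q=m_2-\frac{m_1^2}v,\qquad c=\frac{\alpha-v}{m_1}+bm_1,$$

$$\gamma=\frac{m_1+cq}{D'},\qquad\eta^2=\frac{\phi^2\,(\alpha-v+\zeta+c^2q+bm_1^2)}{v(1-v)\,D'^2},\qquad\omega^2=\gamma^2+\eta^2. \tag{11}$$

The ratio $q/v$ is the variance of a truncated normal variable, so $q>0$. Therefore $0<\gamma<\omega$ whenever $v<\alpha$.

*Theorem 5:* Consider (7) with $\sigma^2=b/N$ and any cones for which $\alpha_N=\mathrm EJ/N\to\alpha>0$ and $\operatorname{Var}J/N\to\zeta$. Assume that $v<\alpha$, and let $h=N\Phi(D^{-1}(\alpha_N))$. Then the program is feasible with probability tending to one. For every sequence of integers $k$ with $(k-h)/a_h\to y$,

$$a_hp_N(k)\to\phi_\omega(y),$$

and the conditional limit (6) holds in total variation, with the constants (11).

*Proof:* Fix $z$ and take $u$ as in Lemma 2. With $\varkappa=\sqrt{v(1-v)}/\phi(u_*)$,

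$$\sqrt N\big(u_k-D^{-1}(\alpha_N)\big)\to\varkappa y,\qquad\sqrt N(u-u_k)\to\varkappa z.$$

The truncated normal laws form an exponential family in $u$, so the derivative of their mean is their variance. The central limit theorem then gives

$$Y/N=m_1(u_k)+q(u-u_k)+\tilde Y/\sqrt N,\qquad\tilde Y\Rightarrow\mathcal N(0,q).$$

Since $v<\alpha$, we have $J\ge k$ with probability tending to one. Also $(J-\mathrm EJ)/\sqrt N\Rightarrow\mathcal N(0,\zeta)$, by [17] if $\zeta>0$ and by Chebyshev's inequality otherwise. Hence

$$\Gamma/N=\alpha_N-k/N+\tilde\Gamma/\sqrt N,\qquad\tilde\Gamma\Rightarrow\mathcal N(0,\alpha-v+\zeta),$$

independently of $\tilde Y$. Linearizing $X=\Gamma/Y-u-bY/N$ yields

$$m_1X=\alpha_N-D(u_k)-(m_1+cq)(u-u_k)+\frac{\tilde\Gamma-c\tilde Y}{\sqrt N}+o_P(N^{-1/2}).$$

Put $g=\varkappa D'/m_1=2\varkappa(1+bv)$. By (11),

$$\sqrt NX\Rightarrow\mathcal N\big(-g(y+\gamma z),\ g^2\eta^2-b\big).$$

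Now $\phi_\sigma(X)=\sqrt N\phi_{\sqrt b}(\sqrt NX)$, and $\phi_{\sqrt b}$ is bounded and continuous. Thus $H_k/\sqrt N$ is uniformly bounded, and

$$H_k(u)/\sqrt N\to\varkappa^{-1}\phi_\eta(y+\gamma z).$$

Since $\sqrt N\,\mathrm du/\mathrm dz\to\varkappa$, Lemma 2 and dominated convergence give

$$a_hL_k(u)H_k(u)\frac{\mathrm du}{\mathrm dz}\to\phi(z)\,\phi_\eta(y+\gamma z)\quad\text{in }L^1(\mathrm dz). \tag{12}$$

Integrating gives the limit of $a_hp_N(k)$. Normalizing gives (6) in total variation, because the last claim of Lemma 2 allows $z$ to be replaced by $Z_N$. Finally, $\phi_\omega$ has integral one, so summing over $k$ and applying Fatou's lemma shows that $\mathrm P\{s_N<\infty\}\to1$. ∎

Thus (2) fails at typical complexities of a standard convex program. It is recovered when the prior leaves the signal strength uncertain.

*Theorem 6:* In (7), let $\sigma^2=b/N$, where $b$ has a continuous prior density $\rho$ with compact support in $(0,\infty)$. Suppose that $\mathrm EJ/N\to\alpha\in(0,\infty)$ and $k/N\to\kappa\in(0,\min\{1,\alpha\})$. Let $b_\kappa=(\alpha-m_2)/m_1^2$, evaluated at $\Phi^{-1}(\kappa)$. If $\rho(b_\kappa)>0$, then the total variation distance between the law of $V_N$ given $s_N=k$ and $\mathrm{Beta}(k,N-k+1)$ tends to zero.

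*Proof:* Averaging (8) over $b$ replaces $H_k$ by $\bar H(u)=\mathrm E[R;\,J\ge k]$, where

$$R=\int2(1+kb/N)\,\rho(b)\,\phi_{\sqrt{b/N}}\big(\Gamma/Y-u-bY/N\big)\,\mathrm db.$$

Substitute $b=\hat b+t/\sqrt N$, with $\hat b=(\Gamma/Y-u)N/Y$. Then

$$R=\int2(1+kb/N)\,\rho(b)\,\phi_{\sqrt b}(tY/N)\,\mathrm dt.$$

The two expressions show that $R\le C\min\{\sqrt N,\,N/Y\}$.

For $u$ in a fixed bounded neighborhood of $\Phi^{-1}(\kappa)$, Chebyshev's inequality bounds $Y/N$ away from zero except with probability $O(1/N)$. So $\bar H$ is bounded on this neighborhood, and the exceptional event contributes $o(1)$ to it.

If $u\to\Phi^{-1}(\kappa)$, then $Y/N\to m_1$, $J/N\to\alpha$ and $\hat b\to b_\kappa$ in probability. Dominated convergence gives

$$\bar H(u)\to2(1+\kappa b_\kappa)\rho(b_\kappa)/m_1>0.$$

Outside the neighborhood, $|z|$ is at least of order $\sqrt N$, so the Gaussian bound of Lemma 2 absorbs the estimate $\bar H\le C\sqrt N$. The conditional law of $z$ therefore tends to $\mathcal N(0,1)$ in total variation.

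In the variable $u$, the Beta law has density proportional to $L_k(u)\phi(u)/\Phi(u)$. Since $\phi(u)/\Phi(u)\le C(1+|u|)$, Lemma 2 gives it the same limit. ∎

The limit depends neither on $\rho$ nor on the cone. For this class, Theorem 6 is an exact form of the insensitivity to the prior suggested in [1].

The last result concerns atypical complexities when $b$ is fixed.

*Theorem 7:* In the setting of Theorem 5, let $\mathcal C=\mathbb R^d$ and $k/N\to\kappa\in(0,\min\{1,\alpha\})$. Given $s_N=k$, the risk converges in probability to a constant $v_\kappa$. Moreover, $v_\kappa>\kappa$ if $\kappa<v$, and $v_\kappa<\kappa$ if $\kappa>v$.

*Proof:* By (9) and the independence of $w$, the conditional density of $(r,u)$ is proportional to $e^{N\Psi_N}$. Here $\Psi_N$ is

$$\Psi(r,u)=(1-\kappa)\log(1-\Phi(u))-\frac{\kappa u^2}2+(\alpha-\kappa)\log r-\frac{(r-u)^2}{2b}$$

with $k/N$ and $d/N$ in place of $\kappa$ and $\alpha$. These functions are uniformly strongly concave, so the law concentrates at the unique maximizer of $\Psi$.

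The function $\psi(u)=\max_{r>0}\Psi(r,u)$ is strictly concave. The maximizing $r$ is the root of $r(r-u)=b(\alpha-\kappa)$ with $r>\max\{u,0\}$. At $u=\Phi^{-1}(\kappa)$,

$$\psi'(u)=(r-u)/b-m_1(u).$$

We claim that this has the sign of $\alpha-D(u)=\alpha-\kappa-m_1(u+bm_1)$, where $m_1=m_1(u)$ multiplies the bracket. If $u+bm_1\le0$, both quantities are positive. Otherwise the claim follows because $r(r-u)$ is increasing for $r>\max\{u,0\}$.

Since $D$ is increasing, this is also the sign of $v-\kappa$. The maximizer of $\psi$ lies on the corresponding side of $\Phi^{-1}(\kappa)$. ∎

Any certificate of the form $\epsilon(k)=k/N+o(1)$, such as those of [5], [6], is therefore wrong with conditional probability tending to one when $\kappa<v$. These complexities are rare, so the unconditional guarantees are unaffected. The failure exhibited in [1] thus occurs already with Gaussian linear constraints and a quadratic cost.

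## V. NUMERICAL EXAMPLE

The figures below are evaluations of the limit formulas, not simulations. Take $\mathcal C=\mathbb R^d$, $b=100$ and $u_*=-1.5$. This corresponds to $d/N\to0.109$ and to a limiting risk $v=0.067$, so the typical complexity is about $0.61d$. From (11), $\gamma=0.162$ and $\omega^2=0.448$.

Given $s_N=k$, the center of $NV_N$ is $k-0.36(k-h)$, and its variance is 94% of the Beta variance. Suppose that the user reports the 95% quantile of $\mathrm{Beta}(k,N-k+1)$ as a bound on the risk.

| Observed complexity | Limiting probability that the bound fails |
|---|---|
| Two standard deviations below $h$ | 11.6% |
| Equal to $h$ | 4.5% |
| Two standard deviations above $h$ | 1.4% |

By (12), the limiting failure probability averaged over the complexity is exactly 5%. Under a prior on $b$ as in Theorem 6, with $\rho(100)>0$, each of the three entries becomes 5%.

We have proved the local limit for the complexity only for program (7). Whether it extends to non-Gaussian scenarios and general convex costs remains open. For any non-degenerate program where it holds at nearby sample sizes, Theorem 3 supplies the conditional law of the risk.
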